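\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Factorized binary polynomial optimization via linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{factorized binary polynomial optimization,} the binary variables are split into blocks, and one maximizes a sum of products of linear functions, where each product has at most one factor per block.
Del Pia proved that this problem has a strongly polynomial algorithm when the numbers of blocks and of products are fixed.
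His algorithm recursively constructs hyperplane arrangements.
We give a short proof of this theorem in which the only subroutine is Gaussian elimination.
We show that some optimal solution can be recovered from a fixed number of its own entries, by solving one square linear system and reading off signs.
The same argument gives Del Pia's refined bound on the running time, with an explicit constant.
It also shows that no factorization needs to be known if the objective function is given by its monomials.
\end{abstract}

\section{Introduction}
\label{sec intro}

Maximizing a polynomial over the binary points is NP-hard already in degree two, so it is natural to look for structure in the polynomial that makes the problem tractable.
One such structure, introduced by Del Pia \cite{dP24}, is a short representation as a sum of products.
He considers the \emph{factorized binary polynomial optimization} problem
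\begin{align}
\label{prob F}
\tag{F}
\begin{split}
\max_{x^1, \dots, x^s} & \quad f(x^1,\dots,x^s) := \sum_{I \in \I} \prod_{j \in I} \inner{c^{I,j}}{x^j} \\
\text{s.t.} & \quad x^j \in \{0,1\}^{n_j} \qquad \forall j \in [s].
\end{split}
\end{align}
Here $s, n_1, \dots, n_s$ are positive integers, $\I$ is a nonempty family of subsets of $[s] := \{1,\dots,s\}$, and $c^{I,j} \in \Q^{n_j}$.
A subset may occur several times in $\I$, each time with its own vectors $c^{I,j}$.
We call $x^1,\dots,x^s$ the \emph{blocks} of variables.
The purpose of this paper is to give a simple proof of the main result of \cite{dP24}.

\begin{theorem}[Del Pia]
\label{th main}
For every fixed $s$ and $|\I|$, there is a strongly polynomial algorithm for Problem~\ref{prob F}.
\end{theorem}

The proof in \cite{dP24} starts from the observation that each block of an optimal solution is governed by the signs of some affine functions of few parameters.
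It lists the possible signs by constructing a hyperplane arrangement with the algorithm of Edelsbrunner, O'Rourke, and Seidel \cite{EOS86}, creates a smaller instance for each cell, and recurses.

We keep the initial observation, but we need neither the arrangements nor the recursion.
An optimal solution with the fewest ones is the indicator vector of the positive entries of the gradient of $f$ at that solution.
All gradients of $f$ lie in a known subspace of dimension $d \le s|\I|$.
Within this subspace, and without changing which entries are positive, we can move the gradient to a vector that \emph{coincides with the solution} in $d$ independent coordinates.
It therefore suffices to guess $d$ coordinates and $d$ bits, and to solve a linear system.
The step that moves the gradient is a classical device of threshold logic \cite{MTT61}.
It takes a few lines, which we include, and it requires no general position assumption.

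Since the algorithm only needs the subspace, and not the products that generate it, we also obtain the following consequence.
A polynomial is \emph{multilinear} if it has degree at most one in each variable.

\begin{corollary}
\label{cor explicit}
Let $g$ be a multilinear polynomial in $n$ variables, given by its monomials and their rational coefficients.
If the vectors $\nabla g(x)$, for $x \in \R^n$, span a space of fixed dimension, then $g$ can be maximized over $\{0,1\}^n$ in strongly polynomial time.
\end{corollary}

In Section~\ref{sec proofs} we prove Theorem~\ref{th main}, its quantitative version from \cite{dP24}, and Corollary~\ref{cor explicit}.
In Section~\ref{sec comparison} we compare our argument with earlier ones and indicate the origin of its ingredients.

\section{Proofs of main results}
\label{sec proofs}

We first state the quantitative version of Theorem~\ref{th main}.
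For $j \in [s]$, let $m_j$ count the members $I$ of $\I$ with $j \in I$ and $\min I < j$.
Note that $m_1 = 0$.
The next result is Theorem~2 in \cite{dP24}, with the unspecified constant $\theta$ of that statement replaced by $2$.

\begin{theorem}
\label{th ext}
There is an algorithm for Problem~\ref{prob F} that performs at most
\begin{align*}
s \, 2^{s-1} n_2^{m_2} n_3^{m_3} \cdots n_s^{m_s} \poly(n_1,\dots,n_s,|\I|)
\end{align*}
arithmetic operations, all on numbers of size polynomial in the input size.
It is thus strongly polynomial whenever $s, m_2, \dots, m_s$ are fixed.
\end{theorem}

We count comparisons as arithmetic operations.
The only result that we use without proof is that Gaussian elimination is strongly polynomial \cite{Edm67}; see also \cite[Section~1.4]{GLS88}.
That is, one can find a maximal linearly independent set of columns of a rational matrix, and invert a nonsingular rational matrix, with a number of operations polynomial in the dimensions of the matrix, on numbers of size polynomial in the size of the matrix.

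For a real vector $w$, we denote by $\pos(w)$ the binary vector whose $k$th entry is $1$ if $w_k > 0$, and $0$ if $w_k \le 0$.
Let $A$ be a matrix with $d$ linearly independent columns.
We write $\im A$ for its column space, and $A_B$ for the submatrix formed by the rows with index in $B$; subvectors are denoted in the same way.
A \emph{basis} of $A$ is a set $B$ of $d$ row indices such that $A_B$ is invertible.
We allow $d = 0$, in which case $\im A = \{0\}$, the only basis is $B = \emptyset$, and $A A_B^{-1} y$ stands for the zero vector.

\subsection{Proof of Theorem~\ref{th main}}
\label{sec proof main}

Let $n := n_1 + \dots + n_s$, and regard $x = (x^1,\dots,x^s)$ as one vector with $n$ entries.

\subsubsection{The algorithm}

For $I \in \I$ and $j \in I$, let $\hat c^{I,j} \in \Q^n$ be equal to $c^{I,j}$ in block $j$ and to zero elsewhere.
Select a maximal linearly independent set of these vectors, and let them be the columns of $A \in \Q^{n \times d}$.
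Note that $d \le s|\I|$.
Among the binary vectors
\begin{align}
\label{eq candidates}
\pos\left(A A_B^{-1} y\right), \qquad B \text{ a basis of } A, \quad y \in \{0,1\}^d,
\end{align}
return one with the largest objective value.

\subsubsection{Correctness}

Among the optimal solutions to Problem~\ref{prob F}, let $\bar x$ be one with the fewest ones.
We show that $\bar x$ is one of the vectors \eqref{eq candidates}.

\begin{claim}
\label{claim sign}
We have $\bar x = \pos(\nabla f(\bar x))$.
\end{claim}

\begin{proof}
Let $w := \nabla f(\bar x)$.
The factors of each product in $f$ involve distinct blocks, so $f$ is affine in each single variable.
If $\bar x_k = 0$, then flipping this entry changes $f$ by $w_k$, hence $w_k \le 0$ by optimality.
If $\bar x_k = 1$, then flipping this entry changes $f$ by $-w_k$.
The resulting vector has fewer ones, so it is not optimal, hence $w_k > 0$.
\end{proof}

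The second claim is a statement about arbitrary matrices.

\begin{claim}
\label{claim basis}
Let $A \in \R^{n \times d}$ have rank $d$, let $w \in \R^n$, and let $x := \pos(w)$.
For every sufficiently small $\eps > 0$, there are a vector $v \in w + \im A$ and a basis $B$ of $A$ such that
\begin{align*}
\pos(v) = x \qquad \text{and} \qquad v_B = \eps x_B.
\end{align*}
\end{claim}

\begin{proof}
Let $\eps > 0$ not exceed any positive entry of $w$.
Then the set
\begin{align*}
P := \{ v \in w + \im A \ : \ v_k \ge \eps \text{ if } x_k = 1, \ \ v_k \le 0 \text{ if } x_k = 0 \}
\end{align*}
contains $w$, and $\pos(v) = x$ for every $v \in P$.
Choose $v \in P$ so that $T := \{k : v_k = \eps x_k\}$ is as large as possible.
It suffices to show that $A_T$ has rank $d$, since then $T$ contains a basis.

Otherwise, there is a nonzero $u \in \im A$ with $u_T = 0$.
Among the numbers $(\eps x_k - v_k)/u_k$ with $u_k \neq 0$, let $t$ be one of smallest absolute value.
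Then $|t u_k| \le |\eps x_k - v_k|$ for every $k$, so $v + tu \in P$.
This vector agrees with $\eps x$ on $T$, and also at the index that defines $t$, which is not in $T$.
This contradicts the choice of $v$.
\end{proof}

By the product rule,
\begin{align}
\label{eq gradient}
\nabla f(x) = \sum_{I \in \I} \sum_{j \in I} \Bigg( \prod_{i \in I \setminus \{j\}} \inner{c^{I,i}}{x^i} \Bigg) \hat c^{I,j},
\end{align}
so $w := \nabla f(\bar x)$ lies in $\im A$.
Claims~\ref{claim sign} and~\ref{claim basis} then give $\eps > 0$, a vector $v = A\lambda$, and a basis $B$ such that $\pos(v) = \bar x$ and $A_B \lambda = \eps \bar x_B$.
Thus $v = \eps A A_B^{-1} \bar x_B$, and since $\eps > 0$,
\begin{align*}
\bar x = \pos\left(A A_B^{-1} \bar x_B\right).
\end{align*}
Hence $\bar x$ appears in \eqref{eq candidates}, and the algorithm returns an optimal solution.

\subsubsection{Running time}

The number of pairs $(B,y)$ with $B \subseteq [n]$, $|B| = d$, and $y \in \{0,1\}^d$ is
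\begin{align}
\label{eq count}
2^d \binom nd \le \frac{2^d}{d!} \, n^d \le 2 n^d.
\end{align}
Each pair requires one Gaussian elimination on a submatrix of $A$, two matrix-vector products, and one evaluation of $f$ at a binary point.
The nonzero entries of $A$ are input numbers, and a value of $f$ is a sum of $|\I|$ products of at most $s$ sums of input numbers.
So each pair costs $\poly(n,|\I|)$ operations on numbers of polynomial size, as does the construction of $A$.
Since $d \le s|\I|$, Theorem~\ref{th main} follows.
\qed

\subsection{Proof of Theorem~\ref{th ext}}
\label{sec proof ext}

To obtain the exponents $m_j$, we use the same two claims, but we guess one block at a time, in the order $x^s, \dots, x^1$ of \cite{dP24}.
The gain is that part of block $j$ of the gradient is already known when we reach $x^j$.

\subsubsection{The algorithm}

For $j \in [s]$, let the columns of $A^j \in \Q^{n_j \times d_j}$ be a maximal linearly independent set among the vectors $c^{I,j}$ with $j \in I$ and $\min I < j$.
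Then $d_j \le m_j$.
By \eqref{eq gradient}, block $j$ of $\nabla f(x)$ lies in $b^j + \im A^j$, where
\begin{align*}
b^j := \sum_{I \in \I \,:\, j \in I, \ \min I = j} \Bigg( \prod_{i \in I \setminus \{j\}} \inner{c^{I,i}}{x^i} \Bigg) c^{I,j}
\end{align*}
depends only on $x^{j+1},\dots,x^s$.

Start from the list that contains only the empty tuple.
For $j = s, s-1, \dots, 1$, replace each tuple $(x^{j+1},\dots,x^s)$ in the list by the following extensions $(x^j,x^{j+1},\dots,x^s)$, one for each basis $B$ of $A^j$ and each $y \in \{0,1\}^{d_j}$.
Compute
\begin{align*}
p := b^j - A^j (A^j_B)^{-1} b^j_B, \qquad q := A^j (A^j_B)^{-1} y,
\end{align*}
and set
\begin{align}
\label{eq rule}
x^j_k :=
\begin{cases}
1 & \text{if $p_k > 0$, or if $p_k = 0$ and $q_k > 0$} \\
0 & \text{otherwise}
\end{cases}
\qquad \forall k \in [n_j].
\end{align}
Return a tuple of the final list with the largest objective value.

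\subsubsection{Correctness}

Let $\bar x$ be as in Section~\ref{sec proof main}.
It suffices to show, for each $j$, that $(\bar x^j,\dots,\bar x^s)$ is one of the extensions of $(\bar x^{j+1},\dots,\bar x^s)$.
Let $b^j$ be computed from the latter tuple.

For each pair $(B,y)$, the vector $p + \eps q$ is the unique $v \in b^j + \im A^j$ with $v_B = \eps y$.
There are finitely many pairs, so for every sufficiently small $\eps > 0$, rule \eqref{eq rule} outputs $\pos(p + \eps q)$ for all of them.
Let $w$ be block $j$ of $\nabla f(\bar x)$.
Then $w + \im A^j = b^j + \im A^j$, and $\pos(w) = \bar x^j$ by Claim~\ref{claim sign}.
For $\eps$ small enough, Claim~\ref{claim basis} gives $v \in b^j + \im A^j$ and a basis $B$ of $A^j$ with $\pos(v) = \bar x^j$ and $v_B = \eps \bar x^j_B$.
Therefore rule \eqref{eq rule} outputs $\bar x^j$ for the pair $(B, \bar x^j_B)$.

\subsubsection{Running time}

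Let $N_j := 2^{d_j} \binom{n_j}{d_j} \ge 1$.
We have $N_1 = 1$ because $m_1 = 0$, and $N_j \le 2 n_j^{m_j}$ by \eqref{eq count}.
In each of the $s$ rounds, the number of choices of a tuple, a set $B$, and a vector $y$ is then at most
\begin{align*}
N_1 N_2 \cdots N_s \le 2^{s-1} n_2^{m_2} n_3^{m_3} \cdots n_s^{m_s}.
\end{align*}
Each choice costs $\poly(n,|\I|)$ operations, including the evaluation of $f$ in the last round.
The number $\eps$ appears only in the analysis, and only binary vectors are passed from one round to the next.
Each entry of $b^j$ is a sum of at most $|\I|$ products of at most $s$ sums of input numbers, and $p,q$ are obtained from $A^j$, $b^j$, and $y$ by Gaussian elimination and matrix-vector products.
Hence all numbers have polynomial size.
\qed

\subsection{Corollaries}

The correctness proof in Section~\ref{sec proof main} uses only two properties of $f$: it is multilinear, and its gradients lie in $\im A$.

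\begin{proof}[Proof of Corollary~\ref{cor explicit}]
Write $\nabla g(x) = D \mu(x)$, where $\mu(x)$ lists the distinct monomials that occur in the partial derivatives of $g$.
The matrix $D$ can be read off from the input, and it has at most $n$ columns per monomial of $g$.
Distinct monomials are linearly independent functions, so the vectors $\mu(x)$ span their ambient space, and the gradients of $g$ span $\im D$.
Thus $D$ has fixed rank.
Let $A$ consist of a maximal linearly independent set of columns of $D$, and return a vector in \eqref{eq candidates} that maximizes $g$.
The analysis of Section~\ref{sec proof main} applies, with $g$ evaluated monomial by monomial.
\end{proof}

As an application, consider the \emph{rank-$1$ Boolean tensor factorization problem.}
Given the entries $a_{k_1,\dots,k_s}$ of a rational tensor of order $s$, we seek binary vectors $x^1,\dots,x^s$ that minimize $\sum_{k_1,\dots,k_s} (a_{k_1,\dots,k_s} - x^1_{k_1} \cdots x^s_{k_s})^2$.
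Corollary~2 in \cite{dP24} gives the next result under the additional assumption that a rank factorization of the tensor is supplied.

\begin{corollary}
For tensors of fixed order and fixed rank, the rank-$1$ Boolean tensor factorization problem has a strongly polynomial algorithm.
\end{corollary}

\begin{proof}
As in \cite{dP24}, expanding the squares shows that we need to maximize the multilinear polynomial $g := \sum_{k_1,\dots,k_s} (2a_{k_1,\dots,k_s} - 1) x^1_{k_1} \cdots x^s_{k_s}$.
If the input tensor has rank $r$, then $g$ is a sum of $r+1$ products of $s$ linear functions.
By \eqref{eq gradient}, its gradients span a space of dimension at most $s(r+1)$, and Corollary~\ref{cor explicit} applies.
\end{proof}

\section{Comparison with known proofs}
\label{sec comparison}

The only earlier proof of Theorems~\ref{th main} and~\ref{th ext} that we know is the one in \cite[Section~5.1]{dP24}.
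Claim~\ref{claim sign} is a form of the sign condition used there, and the parameters $m_j$ and the order of the blocks in Section~\ref{sec proof ext} come from the same source.
Three parts of that proof are absent from our proof of Theorem~\ref{th main}.
\begin{enumerate}
\item
The construction of arbitrary, possibly degenerate, hyperplane arrangements and the bound on their number of cells are imported in \cite{dP24} from \cite{EOS86}.
They are replaced here by Claim~\ref{claim basis} and the count \eqref{eq count}.
\item
The exchange argument for optimal solutions whose parameters lie on the boundary of a cell is not needed.
We treat a zero entry of the gradient like a negative one, and Claim~\ref{claim basis} holds for every $w$.
\item
There are no child instances and no induction on $s$, because all blocks are handled at once.
\end{enumerate}

Low-rank problems are also commonly solved by listing the vertices of a zonotope \cite{AFLS01,FFL05,OR04}; see \cite{SM26} for a recent account.
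One could prove Theorem~\ref{th main} in this way, with one zonotope for each block.
However, listing these vertices is equivalent to listing the cells of an arrangement, so this route still depends on the results in the first item above.

The idea behind Claim~\ref{claim basis} is not new.
To bound the weights of a threshold function, Muroga, Toda, and Takasu \cite{MTT61} (see also \cite{Mur71}) replace strict inequalities by inequalities with a margin, and pass to a vertex of the resulting polyhedron.
Our proof of the claim is the textbook argument that such a vertex exists.
Our contribution is to apply this device to the gradient of $f$, where it yields the explicit list \eqref{eq candidates}.

\paragraph{The quadratic case.}

For quadratic objective functions of fixed rank, under a sign condition on the diagonal, Ben-Ameur and Neto \cite{BN11} already apply optimality conditions to all variables at once.
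They then list the cells of an arrangement by a recursive procedure.

The algorithm closest to ours is due to Punnen, Sripratak, and Karapetyan \cite[Section~3.2]{PSK15}, who treat the case $s = 2$.
They also enumerate a basis and a binary value for each basic variable.
Their analysis goes through multiparametric linear programming, and the nonbasic variables are set according to the signs of the reduced costs.
For this they assume dual nondegeneracy, which they propose to enforce by perturbing the costs.
In the notation of Section~\ref{sec proof ext}, the reduced costs are the entries of $p$, and rule \eqref{eq rule} coincides with theirs if $p_k \neq 0$ for every $k \notin B$.
In all other cases the vector $q$ breaks the ties, in the manner of the perturbation method of linear programming \cite{Cha52}.
For Theorem~\ref{th main}, even this tie-breaking is unnecessary.

\begin{thebibliography}{99}

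\bibitem{AFLS01}
K.~Allemand, K.~Fukuda, T.~M. Liebling, and E.~Steiner.
A polynomial case of unconstrained zero-one quadratic optimization.
\emph{Mathematical Programming}, 91:49--52, 2001.

\bibitem{BN11}
W.~Ben-Ameur and J.~Neto.
A polynomial-time recursive algorithm for some unconstrained quadratic optimization problems.
\emph{Discrete Applied Mathematics}, 159:1689--1698, 2011.

\bibitem{Cha52}
A.~Charnes.
Optimality and degeneracy in linear programming.
\emph{Econometrica}, 20:160--170, 1952.

\bibitem{dP24}
A.~Del~Pia.
Factorized binary polynomial optimization.
arXiv:2407.03936, 2024.

\bibitem{EOS86}
H.~Edelsbrunner, J.~O'Rourke, and R.~Seidel.
Constructing arrangements of lines and hyperplanes with applications.
\emph{SIAM Journal on Computing}, 15:341--363, 1986.

\bibitem{Edm67}
J.~Edmonds.
Systems of distinct representatives and linear algebra.
\emph{Journal of Research of the National Bureau of Standards}, 71B:241--245, 1967.

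\bibitem{FFL05}
J.-A. Ferrez, K.~Fukuda, and T.~M. Liebling.
Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm.
\emph{European Journal of Operational Research}, 166:35--50, 2005.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{Mur71}
S.~Muroga.
\emph{Threshold Logic and Its Applications}.
Wiley, 1971.

\bibitem{MTT61}
S.~Muroga, I.~Toda, and S.~Takasu.
Theory of majority decision elements.
\emph{Journal of the Franklin Institute}, 271:376--418, 1961.

\bibitem{OR04}
S.~Onn and U.~G. Rothblum.
Convex combinatorial optimization.
\emph{Discrete \& Computational Geometry}, 32:549--566, 2004.

\bibitem{PSK15}
A.~P. Punnen, P.~Sripratak, and D.~Karapetyan.
The bipartite unconstrained 0--1 quadratic programming problem: polynomially solvable cases.
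\emph{Discrete Applied Mathematics}, 193:1--10, 2015. arXiv:1212.3736.

\bibitem{SM26}
M.~Soltanalian and A.~Mousavi.
The rank-collapse principle for quadratic optimization.
arXiv:2608.07828, 2026.

\end{thebibliography}

\end{document}
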